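# The Optimal Regret of Simulated Annealing under Monotone Cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the cumulative regret of simulated annealing (SA) can be made by the choice of cooling schedule. The instance is a fixed finite connected graph with a unique optimal arm, and the first arm is uniformly random. The temperatures are deterministic and non-increasing, but may depend on the instance and on the horizon $n$. With exact observations, the optimal regret is $\Theta(1)$, $\Theta(\log n)$ or $\Theta(n^\rho)$ according as the critical depth is below, equal to or above the smallest gap. The exponent $\rho$ is explicit. When SA runs on empirical means of Gaussian observations, with one sample per round and no forced exploration, the first two rates become $\Theta(\log n)$ and $\Theta(\log^3n/(\log\log n)^2)$. The third is unchanged, up to a factor $e^{O(\sqrt{\log n})}$ in the lower bound. We also give four-arm instances on which neither reheating nor forced exploration, scheduled in advance, improves the exponent.

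## 1 Introduction

Consider the problem of minimizing a mean loss $\mu_a$ over a finite set $\mathcal A$ of arms, which are the vertices of a graph. In each round the learner stays in place or moves along an edge, and then samples the arm it occupies. We normalize the loss of the optimal arm $a^*$ to zero, so that the regret of a trajectory $a_0,\dots,a_n$ is
$$R_n=\sum_{t=0}^n\mathbb E\,\mu_{a_t}.$$

Shah [1] proposed judging SA by this criterion. Let $\Delta$ be the smallest positive loss. Let $H_x$ be the *depth* of an arm $x$, the least height one must climb above $\mu_x$ to reach $a^*$, and let $\gamma^*=\max_xH_x$ be the critical depth. For temperatures $\gamma/\log(t+1)$, the bounds stated in [1] are:

- $O(n^{1-\Delta/\gamma})$ with exact observations, under a condition that forces $\gamma>\gamma^*$;
- $O(n^{1-\Delta/(2\gamma)})$ with noise, under a condition that forces $\gamma>4\gamma^*$;
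- $O(\log n)$ for a variant of SA on the complete graph.

That paper gives no lower bounds for SA. Here we determine how far the regret can be reduced by any monotone schedule.

### 1.1 Related Literature and Contributions

SA was introduced in [2]. Hajek [3] identified $\gamma^*$ as the critical constant for logarithmic cooling, and Holley and Stroock [4] gave a functional-analytic treatment.

The closest earlier lower bounds are due to Catoni [5], with extensions by Trouvé [6]. They concern the last iterate: under the best monotone schedule for horizon $n$, the probability $\mathbb P(a_n\ne a^*)$ decays with exponent $\min_x\mu_x/H_x$. Cot and Catoni [7] studied piecewise constant schedules for this criterion. Summing Catoni's bound over time shows that the regret exponent is at least $\max_x(1-\mu_x/H_x)$. This ignores the cost of the rounds spent at high temperature, and it can be vacuous.

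Convergence under noise was studied in [8, 9, 10], where the estimation effort per iteration grows. For Boltzmann exploration without a graph, Cesa-Bianchi et al. [11] showed that bad early samples can cause linear regret and that an initial hot phase prevents this. We use both ideas, together with a change of measure in the manner of Lai and Robbins [12]. Policies that plan their routes have regret $O(\sqrt{n\log n})$ on every fixed graph [13], so our polynomial lower bounds are limitations of SA itself.

*Contributions.* When $\gamma^*>\Delta$, define
$$\rho=\max_{x:\,H_x>\Delta}\ \frac{H_x-\Delta}{H_x-\Delta+\mu_x}.\tag{1}$$
Let $\mathcal R_n$ be the infimum of $R_n$ over deterministic monotone schedules for the algorithm of Section 2. It starts at a uniform arm, uses empirical means and has no forced exploration. For every fixed instance we prove the following orders of $\mathcal R_n$.

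| Observations | $\gamma^*<\Delta$ | $\gamma^*=\Delta$ | $\gamma^*>\Delta$ |
|---|---|---|---|
| Exact | $\Theta(1)$ | $\Theta(\log n)$ | $\Theta(n^\rho)$ |
| Gaussian | $\Theta(\log n)$ | $\Theta\big(\log^3n/(\log\log n)^2\big)$ | between $n^\rho e^{-C\sqrt{\log n}}$ and $Cn^\rho$ |

(i) Section 3 proves the first row. For $\gamma^*>\Delta$, it also shows that the best exponent of a monotone schedule that does not depend on $n$ is $1-\Delta/\gamma^*$. For example, take $\Delta=1$ and one trap of depth $10$ and loss $90$. The bounds of [1] have exponents above $9/10$, the bound obtained from [5] is vacuous, and $\rho=1/11$.

(ii) Section 4 proves the second row, whose upper bounds hold for all sub-Gaussian noise. One sample per round therefore attains the noiseless exponent. Under Gaussian noise, logarithmic regret is attainable exactly when $\gamma^*<\Delta$. We do not close the subpolynomial gap in the last entry.

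(iii) Section 2.2 gives instances on which the exponent $\rho$ also withstands reheating and the forced exploration used in [1].

With empirical means, the sequence of arms is not Markov and the Gibbs measure is not invariant. Our main tool is a family of Lyapunov functions that tolerates history-dependent errors. They are built by ordering the arms with Prim's algorithm [14]. The geometric weights along this order are inspired by arguments for cut-balanced consensus systems [15].

**Notation.** Constants $c,C>0$ may change from line to line. They depend only on the graph, the losses and the noise level, and never on $n$, the schedule or the accuracy $\eta$ introduced below. The horizon $n$ is assumed large.

## 2 Problem Formulation and the Algorithm

The procedure has the following ingredients.

- A connected loopless graph on $\mathcal A$, with $|\mathcal A|=k\ge2$ and symmetric positive edge weights $g(x,y)$. Put $g(x)=\sum_yg(x,y)$ and $q(x,y)=g(x,y)/g(x)$. Let $q_0$ be the least positive value of $q$.
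- A loss vector $\mu$. The *elevation* $h(x,z)$ is the minimum, over paths from $x$ to $z$, of the largest loss on the path. We put $h(x,S)=\min_{z\in S}h(x,z)$ and $h_x=h(x,a^*)$, so that $H_x=h_x-\mu_x$.
- A *schedule*, which is a deterministic sequence of inverse temperatures $0\le\beta_0\le\dots\le\beta_{n-1}<\infty$.

**Algorithm.** Sample every arm once, free of charge, and draw $a_0$ uniformly. At step $t=0,\dots,n-1$:

(a) Propose $y\sim q(a_t,\cdot)$. Set $a_{t+1}=y$ with probability $\exp\{-\beta_t(\hat\mu_y-\hat\mu_{a_t})^+\}$, where $\hat\mu$ is the vector of current empirical means. Otherwise set $a_{t+1}=a_t$.

(b) Sample $a_{t+1}$ and update its empirical mean.

This is Algorithm 1 of [1] with forced exploration probability $\epsilon_t=0$, and with one preliminary sample per arm in place of the initial value $-\infty$. With exact observations it is classical SA. The regret from a uniform start is within a factor $k$ of the regret from the worst start.

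**Assumptions.**

(i) $\mu_{a^*}=0$ and $\Delta=\min_{x\ne a^*}\mu_x>0$.

(ii) A sample of $x$ equals $\mu_x+\xi$, with independent noises $\xi$. Observations are *exact* if $\xi=0$, *Gaussian* if $\xi\sim N(0,\sigma^2)$ with $\sigma>0$, and *sub-Gaussian* if $\mathbb Ee^{s\xi}\le e^{s^2\sigma^2/2}$ for all $s$.

We work with
$$r=\sum_{t=0}^n\mathbb P(a_t\ne a^*)\ge\tfrac12,$$
which satisfies $\Delta r\le R_n\le r\max_x\mu_x$.

### 2.1 Where the exponent comes from

The following heuristic is not used in the proofs. Emptying a trap $x$ at inverse temperature $B$ takes about $e^{BH_x}$ rounds. Each round costs about $e^{-B\Delta}$, through visits to a second-best arm. If the chain is then frozen, it is left in the trap with probability about $e^{-B\mu_x}$. The total cost is
$$e^{B(H_x-\Delta)}+ne^{-B\mu_x},$$
and optimizing $B$ gives (1).

If $H_x=\Delta$, the first term does not grow, and small estimation errors become decisive. A barrier sampled $N$ times is overestimated by $\delta$ with probability about $e^{-cN\delta^2}$. Under a regret budget $r$, the trap then freezes near $B=\delta^{-1}\log r$. For polylogarithmic $r$, an error $\delta$ of order $\log\log n/\log n$ is already harmful. Making it polynomially unlikely requires $N$ of order $\log^3n/(\log\log n)^2$.

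### 2.2 Failure of reheating and forced exploration

Take the path $y-a^*-z-x$ with unit weights and losses $(\Delta,0,U+H,U)$, where $U\ge\Delta$ and $H>\Delta$. Here $\rho=(H-\Delta)/(H-\Delta+U)$.

**Proposition 1.** *On this instance, with exact observations, every deterministic sequence $\beta_t\ge0$, monotone or not, has $r\ge\frac14(n/8)^\rho$. The same holds if step $t$ accepts its proposal unconditionally with a prescribed probability $\epsilon_t$.*

*Proof.* Forced acceptance amounts to setting $\beta_t=0$ according to independent coins. By conditioning on the coins, it suffices to treat deterministic sequences.

Let $\nu_t$ be the law of $a_t$, and put $f_t=\nu_t(x)+\nu_t(z)/2$. Then $f_0=3/8$ and
$$f_{t+1}=f_t-\tfrac12e^{-\beta_tH}\nu_t(x)+\tfrac14e^{-\beta_t(U+H)}\nu_t(a^*).\tag{2}$$
In particular, $f_{t+1}\ge(1-\frac12e^{-\beta_tH})f_t\ge f_t/2$.

Fix $B\ge0$. We always have $\nu_t(y)\le1/2$. If $f_t\le e^{-BU}/8$, then $\nu_t(a^*)\ge1/4$, and (2) gives $f_{t+1}\ge f_t$ whenever $\beta_t\le B$. Thus every step with $\beta_t\le B$ satisfies $f_{t+1}\ge\min(f_t,e^{-BU}/16)$. By induction,
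$$f_t\ge\tfrac1{16}e^{-BU}\prod_{s<t:\,\beta_s>B}\big(1-\tfrac12e^{-\beta_sH}\big).$$

Next, $\mathbb P(a_t\ne a^*)+\mathbb P(a_{t+1}\ne a^*)\ge\frac12e^{-\beta_t\Delta}$, so $\sum_te^{-\beta_t\Delta}\le4r$. Choose $B=\log(4r)/(H-\Delta)$. Then $\sum_{\beta_s>B}e^{-\beta_sH}\le1$, and the product is at least $1/2$. Hence $r\ge\frac n{32}(4r)^{-U/(H-\Delta)}$, which is the claim. ∎

**Remark 2.** Monotonicity cannot be dropped on every instance. Reorder the path as $a^*-y-z-x$, which leaves $\rho$ unchanged, and keep exact observations. Let a block consist of one step at $\beta=0$ and $\lceil C\log n\rceil$ steps at $\beta=n$. Run $\lceil C\log n\rceil$ blocks and then stay at $\beta=n$. Up to an event of probability $O(1/n)$, every block ends in $\{a^*,x\}$, and a block started at $a^*$ returns there at expected cost $O(1)$. A block started at $x$ descends to $y$ with probability $1/2$. The regret is therefore $O(\log n)$.

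## 3 Noiseless Case

We develop the tools for perturbed chains, since Section 4 needs them in that form. Put $D=3+\max_x\mu_x$.

**Definition 1** (*$\eta$-chain*). Let $u\in[0,D-2]^{\mathcal A}$ and $0\le\eta\le1$. A process $(a_t)$ adapted to $(\mathcal F_t)$ is an *$\eta$-chain for $u$* if there are $\mathcal F_t$-measurable vectors $u(t)$ with $\|u(t)-u\|_\infty\le\eta$ and
$$\mathbb P(a_{t+1}=y\mid\mathcal F_t)=q(a_t,y)\,e^{-\beta_t(u_y(t)-u_{a_t}(t))^+}\qquad(y\ne a_t).$$

Noiseless SA is a $0$-chain for $\mu$. *Stage $j$* consists of the steps with $j\le\beta_t<j+1$, and $\ell_j$ denotes their number. Using the $\eta$ of the chain under discussion, set
$$\lambda_b=4q_0^{-1}e^{D+4b\eta},\qquad\Lambda_b=\lambda_b^k=\Lambda_0e^{4kb\eta}.$$
If $\beta_t\in[b,b+1]$, the conditional probability $p$ of moving from $x$ to a neighbour $y$ satisfies
$$\frac{4e^{2b\eta}}{\lambda_b}\ \le\ p\,e^{b(\max(u_x,u_y)-u_x)}\ \le\ q(x,y)\,e^{2b\eta}.\tag{3}$$

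**Definition 2** (*Prim order*). The height of an edge $xy$ is $\max(u_x,u_y)$. Start from a nonempty set $S_0$. For $i=1,\dots,k-|S_0|$, choose a lowest edge leaving $S_{i-1}$. Call its height $\theta_i$ and its outer endpoint $v_i$, and put $S_i=S_{i-1}\cup\{v_i\}$.

Every path from $S_0$ to $v_i$ leaves each of $S_0,\dots,S_{i-1}$, and the first $i$ chosen edges contain such a path. Therefore
$$h(v_i,S_0)=\max_{l\le i}\theta_l.\tag{4}$$
Here and in the next two lemmas, elevations are computed with $u$.

**Lemma 3.** *Let $I_1\ge I_2\ge\dots\ge0$ and*
$$V(z)=\sum_i\lambda_b^{k-i}I_i\,e^{b\theta_i}\,\mathbb 1\{z\notin S_{i-1}\}.$$
*Then $V=0$ on $S_0$, and $V(v_i)$ lies between $\max_{l\le i}I_le^{b\theta_l}$ and $\Lambda_b$ times this quantity. For an $\eta$-chain with $\beta_t\in[b,b+1]$,*
$$\mathbb E[V(a_{t+1})-V(a_t)\mid\mathcal F_t]\le\begin{cases}-I_i\,e^{bu_{v_i}}&\text{if }a_t=v_i,\\ \Lambda_bI_1\,e^{bu_{a_t}}&\text{if }a_t\in S_0.\end{cases}$$

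*Proof.* Write $\lambda=\lambda_b$. Since $\lambda\ge4$, we have $\sum_{l>i}\lambda^{k-l}\le2\lambda^{k-i-1}$. This gives the size bounds.

Let $a_t=v_i$. Moves into $S_{i-1}$ do not increase $V$. By (3), the move along the $i$-th chosen edge contributes at most $-4e^{2b\eta}\lambda^{k-i-1}I_ie^{bu_{v_i}}$ to the drift.

An edge from $v_i$ to $v_m$ with $m>i$ leaves each of $S_i,\dots,S_{m-1}$. Its height is therefore at least $\theta_l$ for $i<l\le m$. By (3), all such moves together contribute at most
$$e^{2b\eta}e^{bu_{v_i}}\sum_{l>i}\lambda^{k-l}I_l\le2e^{2b\eta}\lambda^{k-i-1}I_ie^{bu_{v_i}}.$$
Adding the two contributions and using $i\le k-1$ proves the first case. From $S_0$ only the second kind of move changes $V$. The same calculation gives at most $2e^{2b\eta}\lambda^{k-1}I_1e^{bu_{a_t}}$, and $2e^{2b\eta}\le\lambda$. ∎

**Lemma 4.** *Consider an $\eta$-chain for $u$.*

*(a) (Hitting.) Let $S$ be nonempty, and suppose $h(z,S)-u_z\le d$ for all $z\notin S$. Suppose the $L=\lceil2\Lambda_je^{jd}\rceil$ steps starting at time $s$ lie in stage $j$. Then, given $\mathcal F_s$, the chain visits $S$ during $[s,s+L]$ with probability at least $1/2$.*

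*(b) (Avoidance.) Let $x\ne z$. On $\{a_s=x\}$,*
$$\mathbb P(a_t\ne z\text{ for }s\le t\le s'\mid\mathcal F_s)\ge\prod_{t=s}^{s'-1}\Big(1-\Lambda_{\beta_t}e^{-\beta_t(h(x,z)-u_x)}\Big)^+.$$

*Proof.* (a) Apply Lemma 3 with $S_0=S$, $b=j$ and $I_i=\max_{l\ge i}e^{-ju_{v_l}}$. The drift outside $S$ is at most $-1$. By (4), $\theta_i-u_{v_l}\le d$ for $i\le l$, so $V\le\Lambda_je^{jd}$. Optional stopping and Markov's inequality give the claim.

(b) Take $S_0=\{x\}$ and write $z=v_{i_0}$. Let $m$ maximize $\theta_i-4i\eta$ over $i\le i_0$. By (4), $\theta_m-4m\eta\ge h(x,z)-4k\eta$. The choice $I_i=\lambda_b^{m-k}e^{-b\theta_m}\mathbb 1\{i\le m\}$ gives
$$V_b(w)=\sum_{i\le m}\lambda_0^{m-i}\,e^{b[(\theta_i-4i\eta)-(\theta_m-4m\eta)]}\,\mathbb 1\{w\notin S_{i-1}\}.$$
This is non-increasing in $b$, with $V_b(x)=0$ and $V_b(z)\ge1$. For $b=\beta_t$, its drift is non-positive away from $x$. At $x$ the drift is at most $\omega_t:=\Lambda_be^{-b(h(x,z)-u_x)}$.

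Put $\phi_b=(1-V_b)^+$. Jensen's inequality gives
$$\mathbb E[\phi_{\beta_t}(a_{t+1})\mid\mathcal F_t]\ge(1-\omega_t)^+\phi_{\beta_t}(a_t).$$
The function $\phi_b$ is non-decreasing in $b$, is at most $1$, equals $1$ at $x$ and vanishes at $z$. Iterating the inequality for the chain killed at $z$ proves the claim. ∎

We next bound the regret of piecewise constant schedules. In the following lemma, stage $j$ is long enough to empty the traps of depth at most $d_j$.

**Lemma 5.** *Let $d_0\ge\dots\ge d_J\ge0$, $M\ge1$ and $\alpha=e^{4k+D-M}$. Run an $\eta$-chain for $\mu$ from any initial law, using $\beta=j$ for $\ell_j\ge1$ steps, $j=0,\dots,J$. Assume $\sum_j\ell_j\ge n$, and $\ell_j\ge M\Lambda_je^{jd_j}$ for $j<J$. With $Z_j=\sum_{i\le j}\alpha^{j-i}\Lambda_i\ell_i$, we have*
$$r\le1+C_M\sum_jZ_je^{-j\Delta}+C_M\,n\sum_j\sum_{z:\,H_z>d_j}Z_je^{-jh_z},\tag{5}$$
*where the constant $C_M$ may also depend on $M$.*

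*Proof.* Let $V_j$ be the function of Lemma 3 with $S_0=\{a^*\}$, $b=j$ and $I_i\equiv1$. For $z\ne a^*$,
$$e^{jh_z}\le V_j(z)\le\Lambda_je^{jh_z},\qquad V_{j+1}(z)\le e^{4k+D}V_j(z).$$
Let $\tau$ be the first $t$ with $H_{a_t}>d_j$, where $j$ is the stage of step $t$. For $t$ in stage $j$, define
$$w_t=\mathbb E[V_j(a_t);\tau\ge t],\qquad K_t=\mathbb E[V_j(a_t);\tau=t]+\mathbb E[e^{j\mu_{a_t}};\tau>t,\ a_t\ne a^*].$$
Lemma 3 gives
$$\mathbb E[V_j(a_{t+1});\tau\ge t+1]\le w_t-K_t+\Lambda_j.\tag{6}$$

On $\{\tau>t\}$ we have $h_{a_t}\le\mu_{a_t}+d_j$, so $K_t\ge\Lambda_j^{-1}e^{-jd_j}w_t$. Let $W_j$ be the value of $w_t$ at the start of stage $j$. Iterating (6) gives
$$W_0\le\Lambda_0,\qquad W_{j+1}\le e^{4k+D}\big(e^{-M}W_j+\Lambda_j\ell_j\big).$$
Summing (6) over stage $j$ then gives $\sum_tK_t\le W_j+\Lambda_j\ell_j\le C_MZ_j$.

It follows that the expected time spent away from $a^*$ in stage $j$ before $\tau$ is at most $C_MZ_je^{-j\Delta}$. Likewise, the probability that $\tau$ falls in stage $j$ with $a_\tau=z$ is at most $C_MZ_je^{-jh_z}$. Charging $n$ for each such event, and $1$ for time $n$, proves (5). ∎

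**Lemma 6.** *Let $J=\lceil2\Delta^{-1}\log n\rceil$. In each case below there is a schedule under which every $\eta$-chain for $\mu$, from any initial law, satisfies the stated bound.*

*(a) $r\le C$, if $\gamma^*<\Delta$ and $16k\eta\le\Delta-\gamma^*$.*

*(b) $r\le CJe^{8k\eta J}$, if $\gamma^*=\Delta$ and $8k\eta\le\Delta$.*

*(c) $r\le Cn^\rho$, if $\gamma^*>\Delta$ and $\eta\le1/J$.*

*Proof.* Take $\ell_j=\lceil M\Lambda_je^{jd_j}\rceil$ for $j<J$ and $\ell_J=n$. Here $M$ is a large constant, so that $\alpha\le1/2$. In all cases $8k\eta\le\Delta$, and hence $\Lambda_J\ell_Je^{-J\Delta}\le C$. The first sum in (5) is therefore at most
$$C+C\sum_{j<J}e^{j(d_j-\Delta+8k\eta)}.\tag{7}$$
For (a) and (b), take $d_j=\gamma^*$. The second sum in (5) is empty, and (7) gives the result.

For (c), we have $\Lambda_j\le C$ for $j\le J$. Put $B_z=\rho\log n/(H_z-\Delta)$ if $H_z>\Delta$, and $B_z=\infty$ otherwise. Take
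$$d_j=\max\{H_z:B_z\ge j\}.$$
Then (7) is at most $C\sum_z\sum_{j\le\min(B_z,J)}e^{j(H_z-\Delta)}\le Cn^\rho$.

Now suppose $H_z>d_j$, so that $j>B_z$. Consider an index $i\le j$ with $i<J$.

- If $d_i\le H_z$, then $\ell_i\le Ce^{jH_z}$.
- Otherwise $i\le B_{z'}$ for some $z'$ with $H_{z'}>H_z$. Then $j-i\ge c\log n$, with $c$ independent of $M$. As $\ell_i\le Ce^{J\gamma^*}$, a large enough $M$ gives $\alpha^{j-i}\ell_i\le C/n$.

Thus $Z_j\le Ce^{jH_z}+Cn\mathbb 1\{j=J\}$. The last term of (5) is at most
$$Cn\sum_{z:\,H_z>\Delta}\big(e^{-B_z\mu_z}+ne^{-J\Delta}\big).$$
This is $O(n^\rho)$, because (1) gives $B_z\mu_z\ge(1-\rho)\log n$. ∎

**Theorem 7.** *With exact observations, $\mathcal R_n$ is $\Theta(1)$ if $\gamma^*<\Delta$, is $\Theta(\log n)$ if $\gamma^*=\Delta$, and is $\Theta(n^\rho)$ if $\gamma^*>\Delta$.*

*Proof.* The upper bounds are Lemma 6 with $\eta=0$. The first lower bound is $r\ge1/2$.

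For the others we use a standard comparison with the Gibbs weights $m_b(z)=g(z)e^{-b\mu_z}$. These are invariant under a step at inverse temperature $b$ and are non-increasing in $b$. The law of $a_0$ dominates $c\,m_0$. By induction,
$$\mathbb P(a_t=z)\ge ce^{-b\mu_z}\quad\text{whenever }b\ge\beta_{t-1},\tag{8}$$
with the convention $\beta_{-1}=0$. Applying this to an arm of loss $\Delta$ gives
$$\sum_{t<n}e^{-\beta_t\Delta}\le Cr.\tag{9}$$

Let $H_x\ge\Delta$. Choose $B_0$ with $\Lambda_0e^{-B_0\Delta}\le1/2$, let $B\ge B_0$, and let $s$ be the number of steps with $\beta_t\le B$. By (8), $\mathbb P(a_t=x)\ge ce^{-B\mu_x}$ for $t\le s$. From time $s$ on, apply Lemma 4(b) with $z=a^*$. By (9),
$$\sum_{\beta_t>B}e^{-\beta_tH_x}\le Cre^{-B(H_x-\Delta)}.$$
Using $1-v\ge e^{-2v}$ on $[0,1/2]$ and summing over time, we obtain
$$r\ge cn\exp\big(-B\mu_x-Cre^{-B(H_x-\Delta)}\big).$$

If $H_x=\Delta$, take $B=B_0$. Then $r\ge cne^{-Cr}$, so $r\ge c\log n$. If $H_x>\Delta$, take $B=B_0+\log(2r)/(H_x-\Delta)$. Then $r^{1+\mu_x/(H_x-\Delta)}\ge cn$, and maximizing over $x$ gives $r\ge cn^\rho$. ∎

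**Theorem 8.** *Let observations be exact and $\gamma^*>\Delta$. Every single infinite non-decreasing sequence $(\beta_t)$ has $\limsup_nR_n/n^{1-\Delta/\gamma^*}>0$. Some such sequence has $R_n=O(n^{1-\Delta/\gamma^*})$.*

*Proof.* Suppose the limsup is zero. By (9) and monotonicity, $ne^{-\beta_n\Delta}=o(n^{1-\Delta/\gamma^*})$, so $e^{-\beta_n\gamma^*}=o(1/n)$. By (8), a deepest arm is occupied with positive probability at any fixed time. Lemma 4(b), started at a large fixed time, gives $\mathbb P(a_t\ne a^*)\ge t^{-o(1)}$. Then $R_n\ge n^{1-o(1)}$, a contradiction.

For the upper bound, use $\beta=j$ for $\lceil M\Lambda_0e^{j\gamma^*}\rceil$ steps, for every $j$, with $M$ a large constant. The stage $J$ containing step $n-1$ satisfies $e^{J\gamma^*}\le Cn$. Lemma 5 with $d_j=\gamma^*$ gives $r\le Ce^{J(\gamma^*-\Delta)}$. ∎

By (1), $\rho<1-\Delta/\gamma^*$ unless an arm of loss $\Delta$ has depth $\gamma^*$. Apart from that case, knowing the horizon saves a power of $n$ under monotone cooling.

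## 4 Noisy Simulated Annealing

Draw all samples in advance, and let $\bar Y_{z,i}$ be the average of the first $i$ samples of arm $z$. We include the samples in $\mathcal F_0$. Define
$$G_\eta=\{|\bar Y_{z,i}-\mu_z|\le\eta\text{ for all }z\text{ and all }i\ge1\}.$$
Conditionally on $G_\eta$, the algorithm is an $\eta$-chain for $\mu$ with a uniform start. We will also *clip* estimates, that is, project the estimate of each arm $z$ onto $[u_z-\eta,u_z+\eta]$ before using it.

### 4.1 Perturbation Estimates

**Lemma 9.** *Let observations be Gaussian, and let $0<\eta\le1$, $\delta\ge0$, $M\in\mathbb N$ and $\mathcal B\subseteq\mathcal A$. With probability at least $\exp(-C/\eta-kM\delta^2/2\sigma^2)$, both of the following hold:*
$$|\bar Y_{z,i}-\mu_z|\le\eta\quad(z\notin\mathcal B,\ i\ge1),\qquad|\bar Y_{z,i}-\mu_z-\delta|\le\eta\quad(z\in\mathcal B,\ i\le M).$$
*In particular, $\mathbb P(G_\eta)\ge e^{-C/\eta}$. Moreover,*
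$$\mathbb P\Big(\sup_{i\ge N}|\bar Y_{z,i}-\mu_z|>\eta\Big)\le2e^{-N\eta^2/2\sigma^2}.\tag{10}$$

*Proof.* The arms are independent, so consider one arm. Comparing covariances shows that $(\bar Y_{z,i}-\mu_z)_i$ has the law of $(\sigma W(1/i))_i$, where $W$ is a standard Brownian motion. The exponential maximal inequality gives (10).

Let $m=\lceil1/\eta\rceil$. The classical small-ball bound
$$\mathbb P\Big(\sup_{[0,T]}|W|\le a\Big)\ge\tfrac12e^{-\pi^2T/8a^2}$$
shows that $|\sigma W(1/i)|\le\eta$ for all $i\ge m$ with probability at least $e^{-C/\eta}$.

Now reveal $W(1/i)$ for $i=m-1,\dots,1$. The increments of $\sigma W$ are independent, with standard deviation at most $\sigma/i$. Each keeps $\sigma W$ in $[-\eta,\eta]$ with probability at least $c\eta i$, since $\eta i\le1$. The product of these bounds is $(c\eta)^{m-1}(m-1)!\ge e^{-C/\eta}$.

Finally, the constraints on the first $M$ noise variables define a symmetric subset of $\mathbb R^M$. Translating a symmetric set by $(\delta,\dots,\delta)$ multiplies its Gaussian measure by at least $e^{-M\delta^2/2\sigma^2}$. To see this, pair opposite points and use $\cosh\ge1$. ∎

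The comparison (8) is not available for $\eta$-chains, and the next lemma replaces it. Put $c_0=\min(1,\Delta)/2$.

**Lemma 10.** *Fix $x\ne a^*$ and let $\mathcal T=\{z\ne a^*:H_z\ge H_x\}$. There are constants $\eta_*>0$ and $j_0$ such that the following holds for every $\eta$-chain for $\mu$ with $\eta\le\eta_*$. Put*
$$L_j=\begin{cases}\lfloor c_0e^{jH_x}/\Lambda_{j+1}\rfloor&\text{if }H_x>0\text{ and }j\ge j_0,\\1&\text{otherwise,}\end{cases}\qquad p_j=L_je^{-j(h_x+4k\eta)}.$$
*Then $p_j\ge ce^{-j(\mu_x+8k\eta)}$. Suppose the $L_j$ steps starting at time $s$ lie in stage $j$.*

*(a) If $H_x>0$ and $j\ge j_0$, then, given $\mathcal F_s$, the chain visits $\mathcal T$ during $[s,s+L_j]$ with probability at least $cp_j$.*

*(b) In all cases, $\mathbb P(a_{s+L_j}\ne a^*\mid\mathcal F_s)\ge cp_j$ on $\{a_s=a^*\}$.*

*Proof.* If $H_x>0$, let $H'=\max_{z\notin\mathcal T}H_z<H_x$ and require $16k\eta_*\le H_x-H'$. Then $L_j\ge3$ for $j\ge j_0$, if $j_0$ is large. The bound on $p_j$ follows in every case from the definitions.

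(a) Put $L=\lfloor L_j/3\rfloor$. Apply Lemma 4(a) repeatedly, with $S=\mathcal T\cup\{a^*\}$ and $d=H'$. From any arm, the chain misses $S$ for $L$ steps of stage $j$ with probability at most
$$\varepsilon_j\le2\exp\big(-ce^{j(H_x-H')/2}\big).$$
It therefore suffices to consider a chain at $a^*$ at a time $s'$ with at least $2L$ steps remaining.

Take $V$ from Lemma 3 with $S_0=\mathcal T$, $b=j$ and $I_i\equiv1$. Its drift outside $\mathcal T$ is at most $-1$, and $V(a^*)\le\Lambda_je^{jh_x}$. Let $\tau$ be the earliest of three times: the first visit to $\mathcal T$, the first visit to $a^*$ at or after $s'+L$, and $s'+2L$. Put $p=\mathbb P(a_\tau\in\mathcal T)$. Optional stopping gives
$$(1-p)L\le\mathbb E(\tau-s')\le V(a^*)\,\mathbb P(a_\tau\ne a^*)\le\Lambda_je^{jh_x}(p+\varepsilon_j).$$
Since $L\le\Lambda_je^{jh_x}$, we get $2p+\varepsilon_j\ge Le^{-jh_x}/\Lambda_j\ge cp_j$. The term $\varepsilon_j$ is negligible when $j_0$ is large.

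(b) Suppose $H_x>0$ and $j\ge j_0$. By Lemma 4(b), a chain that has reached $\mathcal T$ avoids $a^*$ until time $s+L_j$ with probability at least $1-c_0$. So (a) gives the claim. If $H_x=0$, then $a^*$ has a neighbour of loss at most $h_x$, and (3) suffices. If $j<j_0$, one step leaves $a^*$ with probability at least $e^{-j_0D}$. ∎

From now on, $y$ denotes an arm with $\mu_y=\Delta$. Let $E$ be an event determined at the start of stage $j$. Suppose the inequality in Lemma 10(b), for the arm $y$, holds on $E$ for all admissible $s$ in that stage. Summing over $s$ gives
$$r\ge cp_j\big((\ell_j-L_j)\mathbb P(E)-r\big).$$
We obtain the following substitute for (9):
$$\ell_j\le e^{jH_y}+\frac{Cr}{\mathbb P(E)}\,e^{j(\Delta+8k\eta)}.\tag{11}$$

We also need a crude way to steer the chain into a trap.

**Lemma 11.** *Let $H_x>0$ and let $w$ be a neighbour of $x$. Then $w\ne a^*$, and either $\mu_w>\mu_x$ or $H_w\ge H_x$. Consider any $\eta$-chain with a uniform start and with $\beta_t\le B$ for $t<s$. Then $a_s\in\{x,w\}$ with probability at least $ce^{-kDB}$. If $s\ge k$, this holds conditionally on $\mathcal F_{s-k}$.*

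*Proof.* We have $\mu_x<h_x\le\max(\mu_x,h_w)$, so $h_w\ge h_x$. This gives the claims about $w$.

Each move before time $s$ has probability at least $q_0e^{-DB}$. In the last $k$ steps, follow a shortest path to $x$ and then alternate between $x$ and $w$. If $s<k$, start at $x$ and alternate. ∎

### 4.2 Regret Bounds

**Theorem 12.** *With sub-Gaussian observations, $\mathcal R_n$ is $O(\log n)$ if $\gamma^*<\Delta$, is $O(\log^3n/(\log\log n)^2)$ if $\gamma^*=\Delta$, and is $O(n^\rho)$ if $\gamma^*>\Delta$.*

*Proof.* In the three cases of Lemma 6, take $\eta$ to be a small constant, $\log J/(8kJ)$ and $1/J$, respectively. Precede the schedule of that lemma by $m=\lceil C_1\eta^{-2}\log n\rceil$ steps at $\beta=0$.

In this initial phase, any given arm is sampled in each block of $k$ steps with conditional probability at least $q_0^k$. Hence every arm receives at least $cm$ samples, except with probability $ke^{-cm}$. Also, all averages $\bar Y_{z,i}$ with $cm\le i\le n+1$ are within $\eta$ of their means, except with probability $2k(n+1)e^{-cm\eta^2/2\sigma^2}$. For large $C_1$, these two probabilities sum to at most $1/n$.

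Outside the exceptional event, the algorithm agrees after time $m$ with its version clipped around $\mu$, which is an $\eta$-chain. By Lemma 6, $r$ is at most $m+C$, $m+CJ^2$ and $m+Cn^\rho$ in the three cases. ∎

**Theorem 13.** *With Gaussian observations, $\mathcal R_n\ge c\log n$ on every instance. If $\gamma^*>\Delta$, then $\mathcal R_n\ge n^\rho e^{-C\sqrt{\log n}}$.*

*Proof.* **The logarithmic bound.** Let $S=\sum_te^{-\beta_tD}$. On $G_1$, step $t$ leaves $a^*$ with probability at least $e^{-\beta_tD}$. Hence
$$\mathbb P(a_t\ne a^*)+\mathbb P(a_{t+1}\ne a^*)\ge\mathbb P(G_1)e^{-\beta_tD},$$
and $S\le Cr$.

Condition on the event of Lemma 9 with $\mathcal B=\{a^*\}$, $\eta=1$, $\delta=2D$ and $M=\lceil2S\rceil+2$. While $a^*$ has at most $M$ samples, its estimate exceeds all others by at least $D$. During that time every proposal from $a^*$ is accepted, and $\mathbb P(a_{t+1}=a^*\mid\mathcal F_t)\le e^{-\beta_tD}$. By Markov's inequality, $a^*$ is pulled at most $2S$ times with conditional probability at least $1/2$. Thus $r\ge ce^{-Cr}(n-Cr)$, which implies $r\ge c\log n$.

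**The polynomial bound.** Condition on $G_\eta$ with $\eta=(\log n)^{-1/2}$. By Lemma 9 this costs a factor $e^{-C\sqrt{\log n}}$. It is therefore enough to prove the bound for an $\eta$-chain with a uniform start, and we may assume that this chain has $r\le n^\rho$.

Let $x$ attain the maximum in (1). The ratio in (1) increases with the depth and decreases with the loss. So either $H_y<H_x$, or we may take $x=y$. Put
$$B_*=\frac{\log n}{h_x-\Delta},\qquad B=\big\lceil B_*+C_1\sqrt{\log n}\,\big\rceil.$$
Then $B_*\mu_x=(1-\rho)\log n$ and $B_*(H_x-\Delta)=\rho\log n$. We claim that, for a large constant $C_1$,
$$\sum_{j\ge B}\ell_j\Lambda_{j+1}e^{-jH_x}\le\tfrac12.\tag{12}$$
If $H_y<H_x$, then (11) with $\mathbb P(E)=1$ bounds this sum by
$$Ce^{-B(H_x-H_y-4k\eta)}+Cn^\rho e^{-B(H_x-\Delta-12k\eta)}.$$
If $x=y$, the sum is at most $Cne^{-B(H_x-4k\eta)}$, and $B_*H_x=\log n$. Both bounds tend to zero for large $C_1$, which proves (12).

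Fix $t\le n$. Call a stage $j\in[j_0,B)$ *long* if at least $L_j$ of its steps precede time $t$, where $L_j$ and $\mathcal T$ are those of Lemma 10 for $x$. Consider the product in Lemma 4(b) for avoiding $a^*$ from an arm of $\mathcal T$. Any $L_j$ or fewer steps of a stage $j\ge j_0$ contribute a factor of at least $1-c_0\ge e^{-\mu_x}$. By (12), all stages $j\ge B$ together contribute at least $1/2$.

Suppose there is a long stage, and let $j$ be the last one. Apply Lemma 10(a) to its last $L_j$ steps before $t$, and then apply Lemma 4(b). This gives
$$\mathbb P(a_t\ne a^*)\ge ce^{-j(\mu_x+8k\eta)}e^{-(B-j)\mu_x}\ge ce^{-B(\mu_x+8k\eta)}.$$

Suppose there is no long stage. Let $s$ be the number of steps before $t$ with $\beta<j_0$. By Lemma 11, $a_s\in\{x,w\}$ with probability at least $c$. If $s<t$, then either $a_s\in\mathcal T$, or the next step moves downhill to $x$ with probability at least $q_0$. Lemma 4(b) gives the same bound on $\mathbb P(a_t\ne a^*)$.

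Summing over $t$ yields $r\ge cne^{-B(\mu_x+8k\eta)}\ge n^\rho e^{-C\sqrt{\log n}}$. ∎

**Remark 14.** Proposition 1 extends to Gaussian observations, with lower bound $n^\rho e^{-C\sqrt{\log n}}$. Condition on $G_\eta$ with $\eta=(\log n)^{-1/2}$. Downhill moves are still always accepted. The proof then applies with $(\Delta,H,U)$ replaced by $(\Delta+2\eta,H-2\eta,U+4\eta)$, and with $\ge$ in (2).

### 4.3 The Critical Case

**Theorem 15.** *With Gaussian observations and $\gamma^*=\Delta$,*
$$\mathcal R_n=\Theta\!\left(\frac{\log^3n}{(\log\log n)^2}\right).$$

*Proof.* The upper bound is in Theorem 12. Write $\mathcal L=\log n$. Suppose, for a contradiction, that along a sequence of horizons there are schedules with $r=o(\mathcal L^3/\log^2\mathcal L)$.

Fix $x$ with $H_x=\Delta$ and write $h=h_x$. Then $h\ge2\Delta\ge h_y$. Let $\zeta\le\Delta$ be the least positive difference between two losses. Choose a constant $\kappa$ with
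$$0<\kappa\le\min(1,\zeta),\qquad 12k\Lambda_0\kappa^2\le\sigma^2.$$
Put $\eta_0=\min(\eta_*,\kappa/(96k))$, with $\eta_*$ from Lemma 10 for the arm $y$. Define
$$N=\mathcal L+\sum_j\ell_je^{-jh},\qquad\delta=\kappa\sqrt{\mathcal L/N},\qquad B=\lceil10\,\delta^{-1}\log\mathcal L\rceil.$$
The number $N$ will control how often the barrier of $x$ is sampled. We will raise the estimate of that barrier by $\delta$ and show that the trap then freezes at stage $B$.

**Step 1: a crude bound on the stage lengths.** Apply (11) with $E=G_{\eta_0}$, whose probability is a positive constant. Since $H_y\le\Delta$,
$$\ell_j\le Cre^{j(\Delta+8k\eta_0)}\le Cre^{3j\Delta/2}.\tag{13}$$
Hence $\ell_je^{-jh}\le Cre^{-j\Delta/2}$, and $N\le\mathcal L+Cr=o(\mathcal L^3/\log^2\mathcal L)$. It follows that
$$B=o(\mathcal L),\qquad1/\delta=o(\mathcal L).\tag{14}$$

**Step 2: a sharp bound on the stage lengths.** We claim that
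$$\ell_j\le Cre^{j(\Delta+\delta/4)}\qquad(j\ge B).\tag{15}$$
Put $\eta_1=\delta/(32k)$. If $\eta_1\ge\eta_0$, the claim follows from (13). Assume therefore that $\eta_1<\eta_0$, which implies $N>9\mathcal L$.

By (13), the stages beyond $J_1=6\Delta^{-1}\log\mathcal L$ contribute $O(1)$ to $N$. Some stage $i\le J_1<B$ therefore has
$$\ell_ie^{-ih}\ge cN/\log\mathcal L.$$
Let $\mathcal C=\{z:h_z\le h\}$. For $z\in\mathcal C$ and any arm $v$,
$$h(v,z)-\mu_v\le\max(H_v,h)=h.$$
On $G_{\eta_0}$ we may thus apply Lemma 4(a) in stage $i$, with $S=\{z\}$, $d=h$ and $\Lambda_i\le\Lambda_0\mathcal L^{1/4}$. That stage contains at least $cN/(\mathcal L^{1/4}\log\mathcal L)$ disjoint windows, in each of which $z$ is sampled with conditional probability at least $1/2$. So, given $G_{\eta_0}$, with probability tending to one every arm of $\mathcal C$ has at least $N_0=N/\sqrt{\mathcal L}$ samples by the end of stage $i$.

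Since $N_0\eta_1^2=c\sqrt{\mathcal L}\to\infty$, (10) shows that all averages of at least $N_0$ samples are $\eta_1$-accurate with probability tending to one. Let $E$ be the intersection of these two events with $G_{\eta_0}$. Then $\mathbb P(E)\ge c$, and $E$ is determined by the start of stage $B$. On $E$, all later estimates are $\eta_1$-accurate on $\mathcal C$ and $\eta_0$-accurate elsewhere.

Let $L_j$ and $p_j$ be those of Lemma 10 for the arm $y$ and accuracy $\eta_1$. Consider $L_j$ steps in a stage $j\ge B$, starting at time $s$, on the event $E\cap\{a_s=a^*\}$. Run a second chain from $a^*$ with the same proposals and the same uniform variables for acceptance. Let it use the algorithm's estimates clipped to within $\eta_1$ of $\mu$. By Lemma 10(b), the second chain ends away from $a^*$ with probability at least $cp_j$.

The two chains agree until one of them leaves $\mathcal C$. Both are $\eta_0$-chains, and every $z\notin\mathcal C$ has $h_z\ge h+\zeta$. By Lemma 4(b) and a union bound, the probability that either leaves $\mathcal C$ in these steps is at most
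$$CL_je^{-j(h+\zeta-4k\eta_0)}\le Cp_je^{-j(\zeta-8k\eta_0)}=o(p_j),$$
uniformly in $j\ge B$. Hence the algorithm itself satisfies the inequality of Lemma 10(b) on $E$, with accuracy $\eta_1$. Now (11) gives (15).

**Step 3: raising the barrier.** Define
$$\mathcal B=\{z:\mu_z=h_z=h\},\qquad u=\mu+\delta\mathbb 1_{\mathcal B},\qquad M=\lceil5\Lambda_0N\rceil,\qquad\eta=C_2/\mathcal L.$$
The set $\mathcal B$ is nonempty, since it contains the highest arm of a path of least elevation from $x$ to $a^*$. Our choice of $\kappa$ gives $kM\delta^2/2\sigma^2\le\mathcal L/4$. So, for a large constant $C_2$, the event of Lemma 9 has probability at least $n^{-1/2}$.

Condition on that event, and run the algorithm with estimates clipped to within $\eta$ of $u$. This is an $\eta$-chain for $u$. It agrees with the true algorithm as long as no arm of $\mathcal B$ has more than $M$ samples. By (14), $\eta=o(\delta)$ and $\Lambda_j\le2\Lambda_0$ for $j\le B$. Let $s=\sum_{j<B}\ell_j$. By (13) and (14), $s=n^{o(1)}$.

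*The barrier receives few samples.* Take the Prim order for $u$ from $\{a^*\}$, and let $v_m$ be the last arm of $\mathcal B$ in this order. By (4), $\max_{i\le m}\theta_i=h+\delta$. In stage $j$, apply Lemma 3 with $I_i=e^{-j(h+\delta)}\mathbb 1\{i\le m\}$. Then $0\le V\le\Lambda_j$. The drift is at most $-1$ on $\mathcal B$, at most $\Lambda_je^{-jh}$ at $a^*$, and non-positive elsewhere.

The expected number of visits to $\mathcal B$ in stage $j$ is therefore at most $\Lambda_j(1+\ell_je^{-jh})$. As $B\le\mathcal L$, the sum over $j<B$ is at most $2\Lambda_0N$. With probability at least $1/2$, there are at most $4\Lambda_0N$ visits up to time $s-k$.

*The chain enters the trap.* Let $\mathcal W$ be the component of $x$ in $\{z:\mu_z<h\}$. It contains neither $a^*$ nor any arm of $\mathcal B$. Apply Lemma 11. If $a_s=w$ and $\mu_w>\mu_x$, add one downhill move to $x$. With conditional probability at least $ce^{-kDB}$, at time $s$ or $s+1$ the chain occupies an arm of $\mathcal W$ whose loss is at most $\mu_x$. At that time each arm of $\mathcal B$ has at most $4\Lambda_0N+k+2\le M$ samples.

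*The chain stays there.* An arm outside $\mathcal W$ and adjacent to it either lies in $\mathcal B$ or has loss at least $h+\zeta$. In both cases its $u$-value is at least $h+\delta$. By Lemma 4(b), (14) and (15), the probability of ever leaving $\mathcal W$ is at most
$$k\sum_{j\ge B}\ell_j\Lambda_{j+1}e^{-j(\Delta+\delta)}\le Cr\sum_{j\ge B}e^{-j\delta/2}\le\frac{Cr}{\delta\mathcal L^5}=o(1).$$

When all three events occur, the clipped chain agrees with the true algorithm over the whole horizon and avoids $a^*$ after time $s$. Therefore
$$r\ge c\,n^{-1/2}e^{-kDB}(n-s)=n^{1/2-o(1)}.$$
This contradicts $r=o(\mathcal L^3)$. ∎
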